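# Federated Bandit Convex Optimization for Every Coalition at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds in federated bandit optimization compare all $M$ machines with one shared model. They make no promise to a group of machines whose best model differs from that of the rest. We ask whether a single algorithm can give *every* coalition, against that coalition's own best model, the guarantee it could obtain by leaving and collaborating alone. For convex Lipschitz costs in dimension $d$, two-point feedback, an adaptive adversary, and communication every $K$ of $T$ steps, we show that the min-max average regret of coalitions of size $s$ is
$$\Theta\Big(\min\Big\{1,\sqrt{\min\{d,\;K+d/s+\log(eM/s)\}/T}\Big\}\Big).$$
For $M\le 2^d$, one algorithm attains this rate for all sizes together. The logarithm is the entire price of serving all coalitions. When $M\le d$, this price is only a constant factor and polynomial time suffices. When $M=d^{1+c}$, efficient algorithms with bounded queries lose a polynomial factor under the bipartite planted clique conjecture.

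## 1 Introduction

Suppose $M$ machines face convex costs $f_t^m$ over $T$ steps. Machine $m$ evaluates $f_t^m$ at two points and pays the average $c_t^m$ of the two values. For a nonempty coalition $S\subseteq[M]$, we study
$$\mathrm{Reg}(S):=\frac1{|S|T}\Big(\sum_{m\in S,\,t\in[T]}c_t^m-\min_{\|x^\star\|\le B}\sum_{m\in S,\,t\in[T]}f_t^m(x^\star)\Big).\tag{1}$$

Patel et al. (2023) studied the case $S=[M]$. They showed that collaboration is useless in the worst case with gradient feedback, but helps with bandit feedback in high dimension. There, their algorithm FedOSGD improves the single-machine rate $\sqrt{d/T}$ (Duchi et al., 2015; Shamir, 2017) to $\sqrt{d/(MT)}$.

This guarantee gives a subgroup no reason to participate. Take two machines with opposite, constant linear costs that communicate at every step. FedOSGD gives them the same model, so their costs cancel, and one of them has constant average regret against its own comparator. Independent learning avoids this failure but gives up the speedup. This raises our question:

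> *Can one algorithm give every coalition the regret guarantee that it could secure by itself?*

Stability against departing coalitions has been studied for federated estimation (Donahue and Kleinberg, 2021), and incentives have been studied for multi-armed bandits (Barnea et al., 2026). Awerbuch and Kleinberg (2008) treat unknown groups of agents with matching costs on finitely many arms, and Gentile et al. (2014) cluster stochastic linear bandits. Sleeping experts give subgroup and multitask guarantees when tasks arrive one at a time (Koolen et al., 2012; Blum and Lykouris, 2020). Qiu et al. (2026) separate communication and information costs in distributed adversarial bandits with a network-wide objective. To our knowledge, the min-max value of (1) over all coalitions has not been studied. We assume no similarity between the costs, even within a coalition.

**Our Contributions.**

- **A Reduction to Gaussian Noise.** For any matrix norm, we give an algorithm whose regrets equal a full-information term plus an error that is no larger, in that norm, than an explicit random matrix (Theorem 3.1).
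- **Tight Coalition Regret.** We determine the min-max regret for all $M,s,d,K,T$, up to numerical constants (Theorems 4.1 and 4.2).
- **The Price of Stability.** For $T\ge d$ and $M\le2^d$, all coalitions can receive their stand-alone guarantees up to a constant factor if and only if $M\le d\,e^{O(K)}$ (Corollary 4.3).
- **A Computational Transition.** The optimal guarantees are achievable in polynomial time for $M\le d$, and are conditionally hard once $M$ is polynomially larger than $d$ (Theorems 5.1 and 5.2).

## 2 Problem Setting

We use the two-point model of Patel et al. (2023), with unrestricted heterogeneity.

**Notation.** The horizon is $T=KR$. The symbols $\preceq,\succeq,\cong$ hide numerical constants, and $\|\cdot\|$ is the Euclidean norm. Row $m$ of a matrix $V$ is $V_m$. We write $\chi_n$ for the norm of a standard Gaussian vector in $\mathbb R^n$, and set $\Lambda_s:=\log(eM/s)$.

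**Adversary Model.** Costs are convex, differentiable and $G$-Lipschitz on $\mathbb R^d$. The adversary $P$ chooses them using all earlier queries and costs. It does not see the machines' current randomness.

**Algorithm Class.** Machines share information after every $K$ steps. In between, each learns only its own function values. Queries may lie anywhere in $\mathbb R^d$. So that expectations exist, we require each algorithm to have some finite bound on their expected norms.

**Min-Max Regret.** For fixed $d,K,R$, define
$$\mathcal R_{M,s}:=\inf_A\sup_P\max_{|S|=s}\mathbb E\,\mathrm{Reg}(S),\qquad \alpha:=\inf_A\sup_P\max_{S\neq\emptyset}\frac{\mathbb E\,\mathrm{Reg}(S)}{\mathcal R_{|S|,|S|}}.$$
Here $\mathcal R_{s,s}$ is the usual min-max regret for $s$ machines, which is the best guarantee available to a coalition that leaves. We call $\alpha$ the *price of stability*. It compares worst-case guarantees, rather than performance on a particular cost sequence.

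**Outline of the paper.** Section 3 gives the reduction, Section 4 the regret bounds, and Section 5 the computational results. Proofs are in the appendices. In Section 3 and the appendices we rescale to $G=B=1$.

## 3 A Reduction from Regret to Gaussian Noise

A natural approach runs one learner per coalition and lets each machine aggregate their suggestions as experts. There are about $e^{s\Lambda_s}$ coalitions of size $s$, so the standard analysis puts $d/s+s\Lambda_s$ under the square root. This is never below $\sqrt d$. To do better, we choose all $M$ models jointly.

For $x,g\in\mathbb R^d$, let
$$J_x(g):=(\langle g,x\rangle,-g)\in\mathbb R^{1+d},\quad\text{so that}\quad\langle J_x(g),(1,x^\star)\rangle=\langle g,x-x^\star\rangle .$$
After $r$ communications, each machine has a state in the compact convex set
$$\mathcal K_r:=\Big\{(a,b)\in\mathbb R\times\mathbb R^d:\ \sqrt{\|b\|^2+(R-r)K^2}\le a\le\sqrt{KT}+rK\Big\}.$$

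Let $W_n\in\mathbb R^{M\times(1+d)}$ have independent rows distributed as $\sum_{i=1}^n\gamma_i\Gamma_i$, where the scalars $\gamma_i$ and vectors $\Gamma_i$ are independent standard Gaussians. Equivalently, each row is $\chi_n$ times an independent standard Gaussian vector. Given a norm $\mathsf N$ on such matrices, put
$$\Psi_r(E):=\mathbb E\,\mathsf N(E+10W_{T-rK}).$$

> **Algorithm 1: FedCore($\mathsf N$) with two-point bandit feedback**
>
> Set $\delta=1/(2\sqrt T)$ and $\hat L_0=0$. Let every row of $Y_0$ be $(\sqrt{KT},0)$. For $r=0,\dots,R-1$:
>
> 1. **Send to machine $m$** the model $x_r^m=-b/a$, where $(a,b)$ is row $m$ of $Y_r$.
> 2. At each of the next $K$ steps, machine $m$ draws an independent uniform unit vector $u_t^m$, queries $x_r^m\pm\delta u_t^m$, and forms
> $$\hat g_t^m=\frac d{2\delta}\big(f_t^m(x_r^m+\delta u_t^m)-f_t^m(x_r^m-\delta u_t^m)\big)u_t^m .$$
> 3. **Send to the server** the sum of the $K$ vectors $J_{x_r^m}(\hat g_t^m)$. Adding these sums to the rows of $\hat L_r$ gives $\hat L_{r+1}$.
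> 4. The server chooses $Y_{r+1}\in\arg\min_{Y\in\mathcal K_{r+1}^M}\Psi_{r+1}(\hat L_{r+1}+Y-Y_0)$.

The estimator is that of Shamir (2017), and the sets $\mathcal K_r$ encode the full-information strategy of Abernethy et al. (2008). Steering by a nearby good state goes back to Blackwell (1956) and Krasovskii and Subbotin (1988). Averaging over simulated future noise is the random playout idea of Rakhlin et al. (2012).

The key point is in step 4. The state produced by the *true* gradients is always feasible there. The server cannot compute that state, but its minimizer is at least as good. Only estimation noise therefore accumulates in the potential.

**Theorem 3.1 (Reduction to Gaussian Noise).** *Fix a norm $\mathsf N$, and suppose step 4 is solved with expected error at most $\eta\ge0$. Against any adversary, there is a random matrix $V$ with*
$$\mathbb E\,\mathsf N(V)\le20\,\mathbb E\,\mathsf N(W_T)+R\eta$$
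*such that, for all $m\in[M]$ and all $\|x^\star\|\le1$,*
$$\sum_{t\in[T]}\big(c_t^m-f_t^m(x^\star)\big)\le2\sqrt{KT}+\langle V_m,(1,x^\star)\rangle.\tag{2}$$

**Implication of Theorem 3.1:** The communication cost $\sqrt{KT}$ does not grow with the number of guarantees requested. Those guarantees enter only through $\mathbb E\,\mathsf N(W_T)$, which involves neither the adversary nor the algorithm's trajectory.

## 4 Every Coalition Can Benefit from Collaboration

Define
$$\varepsilon_s:=\min\Big\{1,\sqrt{\frac{K+d/s+\Lambda_s}T}\Big\},\qquad\omega_s:=\sqrt{s(T+\Lambda_s)(d+s\Lambda_s)},$$
and the norm
$$\mathsf N_{\rm co}(V):=\max_{S\ne\emptyset}\frac{\|\sum_{m\in S}V_m\|}{\omega_{|S|}}.$$

**Theorem 4.1 (Simultaneous Guarantee for All Coalitions).** *Against any adversary, FedCore($\mathsf N_{\rm co}$) satisfies*
$$\mathbb E\Big[\max_{S\neq\emptyset}\frac{\mathrm{Reg}(S)_+}{\varepsilon_{|S|}}\Big]\preceq GB .$$

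**Implication of Theorem 4.1:** The maximum is inside the expectation, so coalitions may be chosen after the run. For example, take any partition of the machines into $k$ groups, each with its own comparator. By Jensen's inequality, and because the entropy of the group proportions is at most $\log k$, the expected average regret against the best such partition is
$$\preceq GB\sqrt{\frac{K+kd/M+\log(ek)}T}.$$
This holds for every $k$, without knowledge of $k$ and without any separation between groups.

**Theorem 4.2 (Min-Max Coalition Regret).** *For all $d,K,R$ and $1\le s\le M$,*
$$\mathcal R_{M,s}\cong GB\min\big\{\varepsilon_s,\sqrt{d/T}\big\}.$$
*The lower bound holds with linear costs.*

**Corollary 4.3 (Price of Stability).** *If $T\ge d$ and $M\le2^d$, then*
$$\alpha\cong\sqrt{1+\frac{\log(1+M/d)}K}.$$

**Implications of Theorem 4.2 and Corollary 4.3:** Suppose $M\le2^d$. If $K\le d$, FedCore is optimal for all coalition sizes together. If $K>d$, independent learning is optimal. When $d\ge KM$, each coalition obtains regret $\preceq GB\sqrt{d/(|S|T)}$, a linear speedup in its own size, whatever costs the other machines face.

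**Limitations of Algorithm 1.** The norm $\mathsf N_{\rm co}$ is a maximum over exponentially many coalitions. We next examine when this computation can be avoided.

## 5 Polynomial Time Suffices in High Dimension

**Theorem 5.1 (Efficient Guarantee with the Operator Norm).** *Let $T\ge\log M$. FedCore($\|\cdot\|_{\rm op}$) can be implemented with $\mathrm{poly}(M,d,T)$ arithmetic operations so that*
$$\mathbb E\Big[\max_{S\ne\emptyset}\frac{\mathrm{Reg}(S)_+}{\sqrt{(K+(d+M)/|S|)/T}}\Big]\preceq GB.$$

For $M,K\le d$, this gives every coalition its stand-alone min-max rate, with no logarithmic loss. To show that the restriction on $M$ is essentially necessary, we use the following conjecture of Brennan and Bresler (2020).

**Assumption 1 (Bipartite Planted Clique).** Let $n$ and $d$ be polynomially related, $k_1=o(\sqrt n)$, and $k_2=o(\sqrt d)$. Consider distinguishing an $n\times d$ matrix of fair bits from one in which a uniformly random $k_1\times k_2$ submatrix is set to one. No randomized polynomial-time test has the sum of its two error probabilities at most $1/2$ for all large $d$.

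**Theorem 5.2 (Hardness with Many Machines).** *Fix $\epsilon\in(0,1/4)$. Let $K=1$, $T=\lceil d^{1-\epsilon}\rceil$, $d\le M\le d^{O(1)}$, and $s\to\infty$ with $s=o(\sqrt M)$. Under Assumption 1, no polynomial-time algorithm with queries of norm at most $2B$ guarantees, for all large $d$, every adversary and every coalition of size $s$, that*
$$\Pr\big[\mathrm{Reg}(S)\le GB\,d^{1/4-\epsilon}/\sqrt T\big]\ge2/3.$$

**Implications of Theorems 5.1 and 5.2:** Take $M=d^{1+c}$ and $s=d^{1/2+c/3}$ for any fixed $c\in(0,1]$. Theorem 4.1 attains regret $\preceq GB\,d^{1/4-c/6}/\sqrt T$ with queries of norm at most $2B$. Theorem 5.2, with $\epsilon<c/6$, shows that efficient algorithms lose a polynomial factor. The computational transition therefore occurs at $M=d^{1+o(1)}$.

## 6 Conclusion and Future Work

With two-point feedback, a federation can serve all of its coalitions at an additive logarithmic price. In high dimension it can do so efficiently and within a constant factor. Three questions remain:

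1. What is the optimal polynomial-time rate when $M\gg d$? Theorems 5.1 and 5.2 leave a gap there.
2. Do comparable guarantees hold for general convex costs with one-point feedback?
3. What is achievable if machines outside a coalition can falsify their messages? We allow them arbitrary costs, but assume that they follow the protocol.

## A Proof of Theorem 3.1

Write $X\le_{\rm cx}X'$ if $\mathbb E\Phi(X)\le\mathbb E\Phi(X')$ for every convex Lipschitz $\Phi$. Centered Gaussians increase in this order as their covariances increase. We also use the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2): if $z,z'$ are independent standard Gaussian vectors and $F$ is a locally Lipschitz vector-valued map with $F(z)$ integrable, then
$$F(z)-\mathbb EF(z)\le_{\rm cx}\tfrac\pi2\,DF(z)z'.\tag{3}$$

**Lemma A.1.** *Fix a cost $f$ and a point $\|x\|\le1$, and let $\hat g$ be the estimator in step 2. Then $J_x(\hat g-\mathbb E\hat g)\le_{\rm cx}10\gamma\Gamma$, where $\gamma\in\mathbb R$ and $\Gamma\in\mathbb R^{1+d}$ are independent standard Gaussians.*

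*Proof.* The function $h(u)=(f(x+\delta u)-f(x-\delta u))/(2\delta)$ is odd and 1-Lipschitz. Put $H(z)=\|z\|h(u)$ with $u=z/\|z\|$. Then $H$ is odd, and
$$\nabla H(z)=h(u)u+(I-uu^\top)\nabla h(u)$$
has norm at most $\sqrt2$.

For standard Gaussian $z\in\mathbb R^d$, we have $\mathbb E[H(z)z\mid u]=d\,h(u)u=\hat g$. Jensen's inequality and (3) give
$$\hat g-\mathbb E\hat g\le_{\rm cx}\tfrac12(X_1+X_2),\qquad X_1=\pi H(z)z',\quad X_2=\pi\langle\nabla H(z),z'\rangle z.$$

Since $\mathbb EH(z)=0$, applying (3) to $H$ gives $H(z)\le_{\rm cx}(\pi/\sqrt2)\gamma$. Conditioning on $z'$ then gives $X_1\le_{\rm cx}(\pi^2/\sqrt2)\gamma z$. Given $z$, the scalar multiplying $z$ in $X_2$ is a centered Gaussian of variance at most $2\pi^2\le\pi^4/2$. So $X_2$ has the same upper bound, and by convexity so does the average of $X_1$ and $X_2$.

Finally, $J_x$ is linear with operator norm at most $\sqrt2$. Conditioning on $\gamma$ and using $\pi^2<10$ proves the claim. ∎

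**Lemma A.2.** *Let $r<R$, $(a,b)\in\mathcal K_r$, $x=-b/a$ and $\|g\|\le K$. Then $\|x\|\le1$ and $(a,b)-J_x(g)\in\mathcal K_{r+1}$.*

*Proof.* We have $a\ge\max\{K,\|b\|\}$. The new state is $(a',b+g)$ with $a'=a+\langle g,b\rangle/a\in[0,a+K]$. Moreover,
$$a'^2\ge a^2+2\langle g,b\rangle\ge\|b+g\|^2+(R-r-1)K^2.\qquad∎$$

*Proof of Theorem 3.1.* Let $\tilde f_t^m(x)$ be the average of $f_t^m$ over the ball of radius $\delta$ around $x$. It is convex and 1-Lipschitz, and $f_t^m\le\tilde f_t^m\le f_t^m+\delta$. For $t$ in round $r$, the conditional mean of $\hat g_t^m$ is $g_t^m:=\nabla\tilde f_t^m(x_r^m)$ (Flaxman et al., 2005). By convexity,
$$c_t^m-f_t^m(x^\star)\le\langle g_t^m,x_r^m-x^\star\rangle+2\delta.\tag{4}$$

Define $L_r$ like $\hat L_r$, using $g_t^m$ in place of $\hat g_t^m$. Put
$$\Xi_r=\hat L_r-L_r,\qquad E_r=\hat L_r+Y_r-Y_0 .$$

**Replacing the noise.** Reveal the directions $u_t^m$ in lexicographic order of $(t,m)$. Each cost and model is determined before its direction is drawn, so Lemma A.1 applies conditionally to each noise term. Starting with the last term of a round, replace the terms one at a time by independent copies of $10\gamma\Gamma$. This gives
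$$\mathbb E\,\Psi_{r+1}(E_r+\Xi_{r+1}-\Xi_r)\le\mathbb E\,\Psi_r(E_r).\tag{5}$$
The same replacement over the whole horizon gives $\mathbb E\,\mathsf N(\Xi_R)\le10\,\mathbb E\,\mathsf N(W_T)$.

**Bounding the potential.** The $K$ vectors $g_t^m$ in a round have a sum of norm at most $K$. By Lemma A.2, the matrix $Y'=Y_r-(L_{r+1}-L_r)$ is therefore feasible in step 4. It satisfies
$$\hat L_{r+1}+Y'-Y_0=E_r+\Xi_{r+1}-\Xi_r.$$
By (5), $\mathbb E\Psi_{r+1}(E_{r+1})\le\mathbb E\Psi_r(E_r)+\eta$. Since $E_0=0$ and $\Psi_R=\mathsf N$,
$$\mathbb E\,\mathsf N(E_R)\le10\,\mathbb E\,\mathsf N(W_T)+R\eta.$$

**Concluding.** Take $V=E_R-\Xi_R=L_R+Y_R-Y_0$. The triangle inequality gives the bound on $\mathbb E\,\mathsf N(V)$. Each row $(a,b)$ of $Y_R$ has $a\ge\|b\|$, so its inner product with $(1,x^\star)$ is nonnegative. Hence
$$\langle(L_R)_m,(1,x^\star)\rangle\le\sqrt{KT}+\langle V_m,(1,x^\star)\rangle.$$
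Summing (4) and using $2\delta T=\sqrt T$ proves (2). ∎

## B Proof of Theorem 4.1

Summing (2) over a coalition of size $s$ gives
$$\mathrm{Reg}(S)\le2\sqrt{K/T}+\frac{\sqrt2}{sT}\Big\|\sum_{m\in S}V_m\Big\|.\tag{6}$$

For fixed $S$, the norm of $\sum_{m\in S}(W_T)_m$ is distributed as a product $\chi_{sT}\chi_{d+1}$. Apply the Gaussian concentration bound $\Pr[\chi_n>\sqrt n+\sqrt{2y}]\le e^{-y}$ to both factors, with $y=\tau s\Lambda_s$ and $\tau\ge2$. It shows that the product exceeds $4\tau\omega_s$ with probability at most $2e^{-\tau s\Lambda_s}$. Since $\binom Ms\le e^{s\Lambda_s}$ and $\Lambda_s\ge1$,
$$\Pr[\mathsf N_{\rm co}(W_T)>4\tau]\le2\sum_{s\ge1}e^{-(\tau-1)s}\le4e^{1-\tau}.$$
Theorem 3.1 now gives $\mathbb E\,\mathsf N_{\rm co}(V)\preceq1$.

If $\varepsilon_s<1$, then $\Lambda_s\le T$, so $\omega_s/(sT)\le\sqrt2\,\varepsilon_s$. In this case (6) gives
$$\mathrm{Reg}(S)\le2\big(1+\mathsf N_{\rm co}(V)\big)\varepsilon_s.$$
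If $\varepsilon_s=1$, we use $\mathrm{Reg}(S)\le5/2$, which holds because all queries have norm at most $3/2$. ∎

## C Proofs of Theorem 4.2 and Corollary 4.3

For the upper bound, Theorem 4.1 gives $\mathcal R_{M,s}\preceq\varepsilon_s$. Alternatively, each machine can run its own copy of the algorithm with $M=K=1$. Since $\mathrm{Reg}(S)\le\frac1s\sum_{m\in S}\mathrm{Reg}(\{m\})$, this gives $\mathcal R_{M,s}\preceq\sqrt{d/T}$.

For the lower bound, we combine an information bound in the spirit of Duchi et al. (2015) with conditionally centered costs.

### C.1 An estimation bound

Let $p$ be the product density on $\mathbb R^n$ whose coordinates have density $\sqrt n\cos^2(\pi\sqrt n\,y/2)$ on $|y|\le1/\sqrt n$. It is centered, continuously differentiable, and supported in the unit ball. Its score $\nabla\log p$ has mean zero and covariance $\pi^2nI$.

**Lemma C.1.** *Let $v,z_1,\dots,z_N\sim p$ be independent. A randomized procedure observes $P_i(\mu v+z_i)$ for $i\le N$, where each orthogonal projector $P_i$ has rank at most two and may depend on earlier observations. If $N\mu^2\le n$, then every estimate $\hat v$ satisfies $\mathbb E\|v-\hat v\|^2\ge1/30$.*

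*Proof.* We use the van Trees argument (Gill and Levit, 1995). Fix the procedure's randomness, and assume without loss of generality that $\|\hat v\|\le1$. The map
$$v\mapsto v+he_j,\qquad z_i\mapsto z_i-h\mu P_ie_j$$
preserves all observations. It also preserves Lebesgue measure, because each variable is translated by a function of earlier variables. Therefore
$$\int(v_j-\hat v_j)\,p(v+he_j)\prod_ip(z_i-h\mu P_ie_j)\,dv\,dz=\mathbb E[v_j-\hat v_j]-h.$$
Differentiating at $h=0$ gives $\mathbb E[(v_j-\hat v_j)\sigma_j]=-1$, where
$$\sigma_j=\partial_j\log p(v)-\mu\sum_i\langle\nabla\log p(z_i),P_ie_j\rangle.$$
The terms of $\sigma_j$ are martingale differences, so
$$\sum_j\mathbb E\sigma_j^2\le\pi^2n(n+2N\mu^2)\le3\pi^2n^2.$$
Summing the identities over $j$ and applying Cauchy–Schwarz gives $\mathbb E\|v-\hat v\|^2\ge1/(3\pi^2)$. ∎

### C.2 Three adversaries

Each adversary works in the first $n\le d$ coordinates and uses some $\mu\le1$. Idle machines receive zero costs. An active machine is assigned a hidden vector $v\sim p$ and receives
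$$f_t^m(x)=\langle\beta_t^m,x\rangle,\qquad\beta_t^m=\tfrac13\big(\mu(v-\hat v_t^m)+z_t^m\big),\qquad\hat v_t^m=\mathbb E[v\mid\mathcal I_t^m].$$
Here $z_t^m\sim p$ is fresh, so $\|\beta_t^m\|\le1$. The information $\mathcal I_t^m$, specified below, contains the algorithm's random seed and determines the machine's current queries.

Call $P_t^m(\mu v+z_t^m)$ the *measurement*, where $P_t^m$ projects onto the span of the two queries restricted to $\mathbb R^n$. Together with $\mathcal I_t^m$, it determines the feedback. By Bayes' rule, the posterior of $v$ is proportional to $p(v)$ times the likelihoods of its measurements in $\mathcal I_t^m$. Thus the adversary can compute $\hat v_t^m$ from past queries and measurements, without knowing the seed.

By construction, $\mathbb E[\beta_t^m\mid\mathcal I_t^m]=0$. Whenever Lemma C.1 applies, we obtain
$$\mathbb Ec_t^m=0,\qquad\mathbb E\langle\beta_t^m,v\rangle=\tfrac\mu3\,\mathbb E\|v-\hat v_t^m\|^2\ge\mu/90.\tag{7}$$

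**The term $d/s$.** Activate a fixed coalition $S$ with one common $v$. Take $n=d$ and $\mu=\min\{1,\sqrt{d/(sT)}\}$, and let $\mathcal I_t^m$ contain all measurements before time $t$. There are at most $sT$ of them. By (7), the comparator $-v$ gives $\mathbb E\,\mathrm{Reg}(S)\ge\mu/90$.

**The term $\min\{K,d\}$.** Put $k=\min\{K,d\}$, $n=d$ and $\mu=1$. Divide each communication round into $\lfloor K/k\rfloor$ blocks of length $k$, with zero costs on leftover steps. There are $q\ge T/(2k)$ blocks.

In each block, the machines of a fixed coalition $S$ share a fresh $v$. Let $\mathcal I_t^m$ contain everything from earlier blocks and machine $m$'s own earlier measurements in this block. There are at most $k$ such measurements, so (7) applies.

Let $D_j$ be the average of $\beta_t^m$ over $m\in S$ and the steps of block $j$. These vectors are martingale differences with $\|D_j\|\le1$. By (7), $\mathbb E\|D_j\|^2\ge90^{-2}$. Their sum $D$ therefore has $\mathbb E\|D\|^2\succeq q$, and Burkholder's inequality gives $\mathbb E\|D\|^4\preceq q^2$. By Hölder's inequality,
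$$\mathbb E\,\mathrm{Reg}(S)=\frac kT\,\mathbb E\|D\|\ge\frac kT\cdot\frac{(\mathbb E\|D\|^2)^{3/2}}{(\mathbb E\|D\|^4)^{1/2}}\succeq\sqrt{k/T}.$$

**The term $\min\{\Lambda_s,d\}$.** Let $M'=\lfloor M/2\rfloor$. If $M'<241s$, then $\Lambda_s\preceq1$ and the previous bound suffices. Otherwise take
$$n=\min\{d,\lfloor\log_{241}(M'/s)\rfloor\},\qquad\mu=\min\{1,\sqrt{n/T}\}.$$

Activate $M'$ machines with *independent* vectors $v_m$, and let $\mathcal I_t^m$ contain all measurements before time $t$. Lemma C.1 applies to each $v_m$ with $N=T$, treating the other machines' variables as internal randomness.

Round each $v_m$ to a nearest point $\bar v_m$ in a $1/120$-net of the unit ball of size at most $241^n$. Since $\|v_m-\hat v_t^m\|\le2$ and $z_t^m$ is independent of $v_m$, (7) gives $\mathbb E\langle\beta_t^m,\bar v_m\rangle\ge\mu/180$.

Divide the machines with equal $\bar v_m$ into groups of size $s$. Pad each incomplete group with idle machines, which may be reused. There are at most $M'/s+241^n\le2M'/s$ groups, and each has a common comparator $-\bar v_m$. Hence
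$$\mathbb E\sum_{\text{groups }S}s\,\mathrm{Reg}(S)\ge M'\mu/180.$$
Fix values of $(v_m)$ for which this inequality holds conditionally. The groups are then fixed, and one of them has $\mathbb E\,\mathrm{Reg}(S)\ge\mu/360$.

Taking the largest of the three lower bounds proves Theorem 4.2. ∎

### C.3 Proof of Corollary 4.3

The coalition $[M]$ shows that $\alpha\ge1$. If $K>d$, then $\mathcal R_{s,s}\cong\sqrt{d/T}$ for all $s$, so independent learning gives $\alpha\cong1$. This agrees with the formula because $M\le2^d$.

If $K\le d$, then $K+d/s+\Lambda_s\le4d\le4T$. Theorems 4.1 and 4.2 therefore give
$$\alpha^2\cong1+\max_{s\le M}\frac{\Lambda_s}{K+d/s}.$$
For the upper bound, use $\Lambda_s\le\log(1+M/d)+d/s$. For the lower bound, take $s=d$ when $M\ge d$, and use $\alpha\ge1$ otherwise. ∎

## D Proof of Theorem 5.1

In distribution, $W_T=DZ$, where $Z$ is a standard Gaussian matrix and $D$ is an independent diagonal matrix of independent $\chi_T$ variables. Chevet's inequality (Vershynin, 2018, Section 8.7) gives
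$$\mathbb E_Z\|DZ\|_{\rm op}\preceq\|D\|_F+\sqrt{d+1}\,\|D\|_{\rm op}.$$
Also, $\mathbb E\|D\|_F\le\sqrt{MT}$ and $\mathbb E\|D\|_{\rm op}\le\sqrt T+\sqrt{2\log M}$. With $\eta=1/R$, Theorem 3.1 yields $\mathbb E\|V\|_{\rm op}\preceq\sqrt{T(d+M)}$. The regret bound follows from (6) and
$$\Big\|\sum_{m\in S}V_m\Big\|\le\sqrt{|S|}\,\|V\|_{\rm op}.$$

In step 4, the objective is convex and 1-Lipschitz in the Frobenius norm, and the domain has diameter $O(T\sqrt M)$. An unbiased subgradient requires one sample of the simulated noise and one leading singular pair. Projection onto $\mathcal K_r$ is a planar convex problem, by rotational symmetry. Projected stochastic subgradient descent thus reaches expected error $1/R$ in $O(MT^2R^2)$ iterations. ∎

## E Proof of Theorem 5.2

Suppose such an algorithm $A$ exists. By imposing a clock and projecting its queries, we may assume that it respects its time and query-norm bounds on all inputs. We construct a test for a planted $4s\times k$ submatrix in a $2M\times d$ matrix, where $k=\lfloor\sqrt d/\log d\rfloor$.

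**Passing to Gaussians.** We use the transformation of Ma and Wu (2015). Let $\mu=1/\log d$, and let $\varphi$ be the standard Gaussian density. Replace each one by a draw from $\mathcal N(\mu,1)$. Replace each zero by a draw from the density proportional to $(2\varphi(y)-\varphi(y-\mu))_+$, using rejection sampling.

The discarded negative part has mass $e^{-\Omega(\log^2d)}$. Up to total variation $o(1)$, the rows are therefore $X_i=z_i$ for unplanted rows and $X_i=\sqrt\lambda\,v+z_i$ for planted rows. Here the $z_i$ are independent standard Gaussian vectors, $\|v\|=1$, and $\lambda=k\mu^2=d^{1/2-o(1)}$.

**The test.** Give the first $M$ rows to the machines and hold out the rest. Let $Q_t^m$ project onto the orthogonal complement of machine $m$'s queries before time $t$. Run $A$ on
$$f_t^m(x)=\langle Q_t^mX_m,x\rangle/(2\sqrt d).$$
Let $\Pi^m$ project onto the span of all of machine $m$'s queries, which has dimension at most $2T$. Report "planted" if either of the following holds:

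1. Some machine has total cost at most $-\sqrt{T/d}\,\log d$.
2. For some $m$ and distinct held-out rows $i,j$, we have $\langle X_i,\Pi^mX_j\rangle\ge\sqrt T\log d$.

Given the planted location and the seed of $A$, the feedback before time $t$ reveals exactly the projections $(I-Q_t^m)z_m$. By successive Gaussian conditioning, $Q_t^mz_m$ is then standard Gaussian on the range of $Q_t^m$.

**Without a planted submatrix.** Each $c_t^m$ is conditionally a centered Gaussian with variance at most $1/d$. The first event thus has probability at most $Me^{-(\log d)^2/2}$.

Given the run, each statistic in the second event is a sum of at most $2T$ products of independent standard Gaussians. Bernstein's inequality and a union bound give probability at most $M^3e^{-\Omega(\log^2d)}$. The test therefore errs with probability $o(1)$.

**With a planted submatrix.** With probability $1-o(1)$, all of the following hold:

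- Each half of the matrix contains at least $s$ planted rows.
- Every row has norm at most $2\sqrt d$, so the costs are 1-Lipschitz.
- $|\langle Q_t^mz_m,v\rangle|\le\log d$ for all $m,t$.

Let $S$ consist of the first $s$ planted rows. Given the matrix and the planted location, both $S$ and the adaptive adversary are fixed. So with probability at least $2/3-o(1)$, we also have $\mathrm{Reg}(S)\le d^{-1/4-\epsilon/2}$.

Suppose first that $\|\Pi^mv\|^2\le1/2$ for all $m\in S$. Then $\|Q_t^mv\|^2\ge1/2$ for these machines, and
$$f_t^m(-v)\le-\frac{\sqrt\lambda/2-\log d}{2\sqrt d}=-d^{-1/4-o(1)}.$$
The regret bound forces the coalition's average cost to be at most $-d^{-1/4-o(1)}$, so the first event occurs.

Otherwise, $\|\Pi^mv\|^2>1/2$ for some $m\in S$. Take two planted held-out rows $i,j$. Their noise is independent of the run, so $\langle X_i,\Pi^mX_j\rangle$ has conditional mean greater than $\lambda/2$ and variance at most $2\lambda+2T$. Since $\sqrt T\log d=o(\lambda)$, Chebyshev's inequality shows that the second event occurs with probability $1-o(1)$.

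The two error probabilities sum to at most $1/3+o(1)$, contradicting Assumption 1. ∎
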